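# The Weisfeiler-Lehman Distance Determines Node Labels up to $O(\log\Delta)$ Bits per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weisfeiler-Lehman (WL) distance and the optimal transition coupling (OTC) distance compare labeled graphs by coupling their random walks. Much is known about when they vanish, but little about what a small positive value implies for a large graph. We prove an inverse theorem that holds on every connected graph. If the graph has $n$ nodes and maximum degree $\Delta$, then the labelings within WL distance $\epsilon$ of any given Markov chain lie, node by node, within average distance $4\epsilon$ of a list of $\Delta^{O(n)}$ labelings. For bounded degree, depth $O(\log^2 n)$ suffices. Both bounds are optimal up to constants. As a consequence, the WL distance separates almost all binary labelings of every connected bounded-degree graph by a constant margin, and these labeled graphs cannot be substantially coarsened. We also show that the WL distance can tend to zero while the OTC distance does not, which answers a question of Brugère, Wan and Wang.

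## 1 Introduction

The WL test is a basic tool for comparing graphs, and it distinguishes almost all of them (Babai and Kučera, 1979). Learning tasks need more than its yes-or-no answer. Chen et al. (2022) therefore turned the test into a distance between labeled Markov chains. Brugère, Wan and Wang (2023) placed that distance and the OTC distance of O'Connor et al. (2022) in one framework. They also introduced a discounted variant and used it for classification, barycenters and coarsening.

These works describe discriminative power through zero sets, whereas the applications use the size of the distance. The two could be very different. The WL distance averages at every level and then minimizes over a large family of couplings, so it might become negligible between most pairs of large graphs. The missing statement is an *inverse theorem*: how much does a small distance say about the graph?

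**Our contributions.** We answer this question for node labels on an arbitrary connected graph.

1. A WL ball determines the labeling up to $O(\log\Delta)$ bits per node, for every label space (Section 3). At fixed depth or fixed discount, the loss can be of order $\log n$ bits per node, even on a cycle.
2. On every connected bounded-degree graph, slightly randomized labels are at constant distance from any given chain, except with probability $e^{-\Omega(n)}$. For regular graphs of large degree we find the value of the distance (Section 4).
3. For lazy walks, the discounted WL, WL and OTC distances are strictly ordered in strength, in that order (Section 5).

The first two results come from one theorem about Markovian couplings, which does not mention labels.

**Relation to earlier work.** Smoothed analyses of the WL test (Anastos et al., 2024) concern exact distinguishability and give no margin. The closest results are in ergodic theory, because the recursion defining the WL distance is Vershik's iterated Kantorovich metric. For i.i.d. labels, this metric does not collapse on free groups (Vershik, 1970), on $\mathbb Z$ (Heicklen and Hoffman, 1998) or on $\mathbb Z^d$ (Heicklen et al., 2000). Vershik and Gorbulsky (2007) also treat nilpotent groups.

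We borrow the idea of counting alignments scale by scale from that literature, where it goes back to Kalikow (1982); see also Austin (2014). Those arguments use the homogeneous geometry of a group. In a general graph, a walk can have large entropy and large atoms at the same time, and fixed time scales do not give a summable count. Our main new tool is a system of coalescing walks, each stopped according to its own transition probabilities.

## 2 Preliminaries

All proofs are in Appendix A. Logarithms are natural unless a base is shown.

### 2.1 Graphs and Markov Chains

Throughout, $G$ is a connected simple graph on a set $\mathbf X$ of $n\ge3$ nodes, with degrees at most $\Delta$. Fix $q\in[0,1)$. The random walk $\mathcal X=(\mathbf X,P,\mu)$ stays put with probability $q$ and otherwise moves to a uniform neighbor. It starts from its stationary law $\mu(x)\propto\deg x$. Put
$$D:=\frac{2\Delta}{1-q},\qquad h(t):=\max_{x,z}P^t(x,z),\qquad \mu_*:=\max_x\mu(x).$$
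Each edge has transition probability at least $1/D$. Also $\mu_*\le\Delta/n$ and $\mu(x)\ge\max\{1/(\Delta n),1/n^2\}$.

The second chain $\mathcal Y=(\mathbf Y,M,\nu)$ is any finite Markov chain. It need not be reversible, sparse or stationary. A *Markovian coupling* is a possibly time-inhomogeneous Markov chain $(X_t,Y_t)$ whose initial law couples $\mu$ and $\nu$, and whose transitions from each pair $(x,y)$ couple $P(x,\cdot)$ and $M(y,\cdot)$.

### 2.2 Distances between Markov Chains

For a cost $C:\mathbf X\times\mathbf Y\to\mathbb R_+$, the depth-$k$ WL distance is
$$d^{(k)}_{\rm WL}(\mathcal X,\mathcal Y;C):=\min\mathbb E\,C(X_k,Y_k),$$
where the minimum is over Markovian couplings. The discounted distance $d_{{\rm WL},\delta}$ minimizes $\sum_t\delta(1-\delta)^t\,\mathbb E\,C(X_t,Y_t)$ instead. For stationary chains, $d^{(\infty)}_{\rm WL}:=\sup_kd^{(k)}_{\rm WL}$, and $d_{\rm OTC}$ minimizes $\mathbb E\,C(X_0,Y_0)$ over stationary time-homogeneous Markovian couplings.

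We use the following facts from Chen et al. (2022) and Brugère et al. (2023, Section 3 and Appendix B). Let $d_{\rm W}$ denote the optimal transport cost, and set
$$C^{(0)}=C,\qquad C^{(j+1)}(x,y)=d_{\rm W}\big(P(x,\cdot),M(y,\cdot);C^{(j)}\big).$$
Then $C^{(j)}(x,y)$ is the depth-$j$ distance between the chains started at $x$ and $y$, and
$$d^{(k)}_{\rm WL}(\mathcal X,\mathcal Y;C)=d^{(k-j)}_{\rm WL}(\mathcal X,\mathcal Y;C^{(j)})\qquad(0\le j\le k).\tag{1}$$
For stationary chains, $d^{(k)}_{\rm WL}$ is nondecreasing in $k$, and
$$d^{(k)}_{\rm WL}\le d^{(\infty)}_{\rm WL}\le d_{\rm OTC},\qquad (1-\delta)^k\,d^{(k)}_{\rm WL}\le d_{{\rm WL},\delta}.\tag{2}$$

Given labels $\sigma:\mathbf X\to\mathbf Z$ and $\ell:\mathbf Y\to\mathbf Z$ in a metric space, the cost is $C_\sigma(x,y)=d_{\mathbf Z}(\sigma_x,\ell_y)$. We then write the distance as $d^{(k)}_{\rm WL}(\mathcal X_\sigma,\mathcal Y)$.

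## 3 An Inverse Theorem for the WL Distance

Two labelings of $G$ can be compared node by node:
$$d_1(\sigma,\tau):=\sum_x\mu(x)\,d_{\mathbf Z}(\sigma_x,\tau_x).$$
The diagonal coupling gives $d^{(k)}_{\rm WL}(\mathcal X_\sigma,\mathcal X_\tau)\le d_1(\sigma,\tau)$. A converse must allow a list of candidates, since the WL distance ignores automorphisms. Our main result bounds the length of that list. From now on, $K$ is a sufficiently large universal constant.

**Theorem 3.1 (Inverse theorem).** *Let $k\ge KD^4\log^2n$. For every metric space $\mathbf Z$, every labeled chain $\mathcal Y$ and every $\epsilon>0$, the set*
$$\{\sigma\in\mathbf Z^{\mathbf X}:\ d^{(k)}_{\rm WL}(\mathcal X_\sigma,\mathcal Y)\le\epsilon\}$$
*is covered by at most $4D^{2Kn}$ balls of radius $4\epsilon$ in the metric $d_1$.*

By (2), the same holds for $d^{(\infty)}_{\rm WL}$ and $d_{\rm OTC}$ when $\mathcal Y$ is stationary. In terms of covering numbers $N$, every family $\mathcal F$ of labelings satisfies
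$$\log N(\mathcal F,d_1,4\epsilon)-O(n\log D)\ \le\ \log N(\mathcal F,d^{(k)}_{\rm WL},\epsilon)\ \le\ \log N(\mathcal F,d_1,\epsilon).$$

A connected graph has at most $n\Delta^{n-1}$ automorphisms, as one sees by following a spanning tree. The next theorem extends this bound, in the sense of relative entropy, to all Markovian couplings with any given chain.

**Theorem 3.2 (Markovian couplings have linear entropy).** *Let $\alpha\in(0,1]$, let $S\subseteq\mathbf X$ satisfy $|S|\le\alpha n$, and let $k\ge KD^4\alpha^{-2}\log^2n$. For every chain $\mathcal Y$ there is a probability measure $R$ on maps $\phi:S\to\mathbf Y$ with the following property. For every Markovian coupling of $\mathcal X$ and $\mathcal Y$, there is a probability measure $Q$ on such maps for which*

1. *under $Q$, the law of $\phi(x)$ is $\mathrm{law}(Y_k\mid X_k=x)$, for each $x\in S$;*
2. $\mathrm{KL}(Q\,\|\,R)\le K\alpha n\log(D/\alpha)$.

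The measure $R$ is chosen before the coupling, and therefore before the labels. The bound does not depend on $\mathcal Y$ or on the mixing time of $G$.

**Proposition 3.3 (Optimality).** *Take $\epsilon=1/32$ and $\mathcal Y=\mathcal X_\tau$, where $\tau$ is an injective labeling into a space with the discrete metric.*

1. *For large $\Delta$, there are arbitrarily large trees on which at least $\Delta^{n/3}$ balls are needed in Theorem 3.1, at every depth.*
2. *On a cycle with $n=bm$ nodes, where $b\ge32\sqrt k$, the number of balls needed is $e^{\Omega(m\log m)}$ as $m\to\infty$. The same holds for $d_{{\rm WL},\delta}$ if $b\ge32/\sqrt\delta$.*

In particular, a list of length $e^{O(n)}$ requires depth $\Omega(\log^2n)$ in general.

## 4 Graphs with Independent Labels

### 4.1 Separation by a Constant Margin

Theorem 3.1 is informative when each label carries many bits. Applying Theorem 3.2 to a sparse set $S$ handles labels with arbitrarily little randomness.

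Call a random variable $\xi\in[0,1]$ *$\eta$-spread* if $\mathbb P(|\xi-b|\le\eta)\le1-\eta$ for every $b\in\mathbb R$. For example, a prescribed bit that is flipped with probability $\eta<1/2$ is $\eta$-spread.

**Theorem 4.1 (Constant margin).** *For all $\Delta$, $q$ and $\eta>0$ there are $c,K_1>0$ such that the following holds when $n\ge K_1$. Let the labels $\sigma_x$ be independent and $\eta$-spread. For every chain $\mathcal Y$ with real labels and every $k\ge K_1\log^2n$,*
$$\mathbb P\big(d^{(k)}_{\rm WL}(\mathcal X_\sigma,\mathcal Y)\le c\big)\le e^{-cn}.$$

For stationary $\mathcal Y$, (2) gives a constant margin for $d^{(\infty)}_{\rm WL}$, for $d_{\rm OTC}$, and for $d_{{\rm WL},\delta}$ with $\delta=O(1/\log^2n)$.

This has a direct meaning for nearest-neighbor search. Take up to $e^{cn/3}$ connected $n$-node graphs of maximum degree $\Delta$, labeled independently as above. With probability at least $1-e^{-cn/3}$, all pairwise distances exceed $c$. Changing a fraction $c/(2\Delta)$ of one graph's labels within $[0,1]$ moves each distance by at most $c/2$. The WL distance therefore retrieves every graph from a permuted and adversarially corrupted copy.

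The theorem also limits the coarsening studied by Brugère et al. (2023).

**Corollary 4.2 (Coarsening).** *In the same setting, let $k=\lceil K_1\log^2n\rceil$ and let $n$ be large. With probability at least $1-e^{-cn/2}$, every labeled chain $\mathcal Y$ with $d^{(k)}_{\rm WL}(\mathcal X_\sigma,\mathcal Y)\le c/2$ has $\Omega(n/\log n)$ nonzero transition probabilities.*

### 4.2 The Value of the Distance

An optimal coupling may use the labels at every step. The next result shows that it gains almost nothing from using them before the last few steps.

**Theorem 4.3 (Only the last steps use the labels).** *Let $\mathbf Z$ have diameter at most $1$, and let the labels $\sigma_x$ be independent, with arbitrary laws. For integers $r\ge1$, $2\le m\le n$ and $k\ge KD^4m^2\log^2n$,*
$$0\le d^{(k)}_{\rm WL}\big(\mathcal X,\mathcal Y;\mathbb E\,C^{(r)}_\sigma\big)-\mathbb E\,d^{(k+r)}_{\rm WL}(\mathcal X_\sigma,\mathcal Y)\le\sqrt{Kn\mu_*\big(h(r)+1/m\big)\log(Dm)}.$$

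For fixed $D$ and $2\le r\le n^2$, take $m=\lceil\sqrt r\rceil$. By Lemma A.1, the error is then $O(r^{-1/4}\sqrt{\log r})$, uniformly in $G$ and $\mathcal Y$. For regular graphs of large degree, a single step is enough.

**Corollary 4.4 (Regular graphs).** *Let $q=0$, and let $\mathbf Z$ be separable with diameter at most $1$. Give any two connected $\Delta$-regular graphs i.i.d. labels with law $\Lambda$. Then*
$$\mathbb E\,d^{(\infty)}_{\rm WL}=\mathbb E\,d_{\rm W}(\hat\Lambda,\hat\Lambda')+O\Big(\sqrt{\log\Delta/\Delta}\Big),$$
*where $\hat\Lambda,\hat\Lambda'$ are independent empirical measures of $\Delta$ samples from $\Lambda$. The implied constant is universal.*

## 5 Comparison with the Discounted WL and OTC Distances

Brugère et al. (2023) showed that $d_{{\rm WL},\delta}$ and $d_{\rm OTC}$ have the same zero set for $0<\delta<1$. In their Section 4.3, they asked whether $d^{(\infty)}_{\rm WL}=d_{\rm OTC}$. Cycles already separate all three distances by constant gaps.

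**Theorem 5.1 (Strict ordering).** *Fix $q\in[0,1)$.*

1. *For two independent uniform binary labelings of the $n$-cycle, $d^{(\infty)}_{\rm WL}\ge c$ with probability tending to $1$. However, $\mathbb E\,d^{(k)}_{\rm WL}\to0$ if $k=o(\log^2n)$, and $\mathbb E\,d_{{\rm WL},\delta}\to0$ if $1/\delta=o(\log^2n)$.*
2. *For all large $n$ divisible by $3$, there are two labelings of the $n$-cycle, in a fixed space of diameter $1$, with $d^{(\infty)}_{\rm WL}=O(\log n/n)$ and $d_{\rm OTC}\ge(1-q)/11$.*
3. *If $q>1/2$, then for the walks on any two graphs, any cost bounded by $1$ and any $k$,*
$$d_{{\rm WL},\delta}\le(2q-1)^{-k}d^{(\infty)}_{\rm WL}+(1-\delta)^k.$$

So for $q>1/2$, fixed $\delta>0$ and bounded costs,
$$d_{\rm OTC}\to0\ \Longrightarrow\ d^{(\infty)}_{\rm WL}\to0\ \Longrightarrow\ d_{{\rm WL},\delta}\to0,$$
and neither implication can be reversed.

## 6 Concluding Remarks

On any connected graph, the information that the WL distance discards obeys the same bound, up to a constant factor, as the information lost to automorphisms. For bounded degree this takes depth of order $\log^2n$ in the worst case. The discount parameter should therefore decrease with the size of the graphs if this separating power is wanted.

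**Limitations.** The inverse theorem recovers labels on a fixed undirected graph. It does not recover edges, and any extension in that direction must account for graph covers, which are at distance zero. The constant $c$ that our proof gives in Theorem 4.1 is very small.

## A Proofs and Technical Details

### A.1 Preliminary Results

We use three standard inequalities.

- **Gibbs.** For probability measures $Q,R$ and a function $f$ on a finite set,
$$\mathbb E_Qf\le\mathrm{KL}(Q\|R)+\log\mathbb E_Re^f.\tag{3}$$
- **Bounded differences** (McDiarmid, 1989). Let $F$ be a function of independent variables that changes by at most $c_z$ when variable $z$ changes. Then $\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le\lambda^2\sum_zc_z^2/8$.
- **Kolmogorov–Rogozin** (Rogozin, 1961). If $\xi_1,\dots,\xi_N$ are independent and $\sup_b\mathbb P(|\xi_i-b|\le\lambda)\le1-\eta$ for all $i$, then $\sup_b\mathbb P(|\sum_i\xi_i-b|\le\lambda)=O((\eta N)^{-1/2})$, with a universal constant.

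The following estimate is also of a standard type; compare Lyons (2005). We include a proof that allows $q=0$.

**Lemma A.1.** *The function $h$ is nonincreasing, and $h(2t)\le D^2/\sqrt t$ for $1\le t\le n^2$.*

*Proof.* Monotonicity follows from $P^{t+1}=PP^t$. Use the inner product weighted by degrees. Fix $z$ and put
$$f^z_t(x)=P^t(z,x)/\deg x,\qquad u_t=\langle f^z_t,f^z_t\rangle,\qquad m_t=\max f^z_t\ge u_t.$$
Reversibility gives $f^z_{t+1}=Pf^z_t$, so
$$u_t-u_{t+1}=\sum_{\{x,x'\}}\deg(x)P^2(x,x')\big(f^z_t(x)-f^z_t(x')\big)^2.$$
If $x\neq x'$ have a common neighbor, their coefficient is at least $(1-q)^2/\Delta$.

Suppose $u_t>4/n$. The set $\{f^z_t\ge m_t/2\}$ has degree sum at most $2/m_t<n/2$. The nodes reachable from a maximizer of $f^z_t$ by an even number of edges form a vertex cover, so their degree sum is at least $n-1$. Hence we can go from the maximizer to a node with $f^z_t<m_t/2$ in at most $2/m_t$ moves, through distinct nodes, with consecutive nodes sharing a neighbor. By Cauchy–Schwarz,
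$$u_t-u_{t+1}\ge\frac{(1-q)^2m_t^3}{8\Delta},\qquad\text{and so}\qquad u_{t+1}^{-2}\ge u_t^{-2}+\frac{(1-q)^2}{4\Delta}.$$
Since $u_t$ is nonincreasing, $u_t\le\max\{4/n,\ 2\sqrt\Delta/((1-q)\sqrt t)\}$. The claim now follows from $P^{2t}(z,x)=\deg(x)\langle f^z_t,f^x_t\rangle$ and Cauchy–Schwarz. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 3.2.** We run walks backward in time from $S$ and merge them into a random forest. We then generate $\phi$ by running the coupling forward along that forest.

A *site* is a pair $u=(x,s)$ consisting of a node and a height $0\le s\le k$. Height $s$ corresponds to time $k-s$. Put
$$I=\lceil\log_2\log n\rceil,\quad \epsilon_i=\alpha2^{-i-3},\quad t_0=0,\quad t_i=t_{i-1}+2\lceil D^4/\epsilon_i^2\rceil,\quad\theta_i=\epsilon_i/t_i.$$
Then $t_i\le6D^4/\epsilon_i^2$. In particular $t_I\le k$ if $K\ge1536$. Assume for now that $D^4/\epsilon_I^2\le n^2$. Lemma A.1 then gives $h(t_i-t_{i-1})\le\epsilon_i$ for $1\le i\le I$.

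*Step 1: stopped walks.* Let $u=(z,s)$ with $s\le t_{i-1}$. Run a $P$-walk $W$ from $z$, and stop it at
$$\tau=\min\{j\ge1:\ P^j(z,W_j)\le\theta_i\ \text{ or }\ s+j=t_i\}.$$
Let $\rho_i(u,\cdot)$ be the law of the site $(W_\tau,s+\tau)$. It has two properties.

First, it is dominated by a function that does not depend on $u$. Set $g_i(x,t)=\theta_i$ for $1\le t<t_i$, set $g_i(x,t_i)=\epsilon_i$, and set $g_i=0$ elsewhere. Then
$$\rho_i(u,v)\le g_i(v),\qquad\sum_vg_i(v)\le2n\epsilon_i.\tag{4}$$
Indeed, the probability of stopping at $(x,t)$ is at most $P^{t-s}(z,x)$. If $t<t_i$, stopping there requires this number to be at most $\theta_i$. If $t=t_i$, it is at most $h(t_i-t_{i-1})$.

Second, its support is small:
$$|\operatorname{supp}\rho_i(u,\cdot)|\le Dt_i/\theta_i.\tag{5}$$
To see this, note that $P^{\tau-1}(z,W_{\tau-1})>\theta_i$, including when $\tau=1$. There are thus at most $t_i/\theta_i$ possibilities for $(W_{\tau-1},\tau-1)$, and at most $\Delta+1\le D$ for the last step.

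*Step 2: coalescence.* We couple these laws by exponential clocks, a standard form of correlated sampling (see Angel and Spinka, 2019). Start with $A_0=S\times\{0\}$. At stage $i$, draw fresh independent rate-one exponentials $E_v$, one for each site. Give each $u\in A_{i-1}$ the parent
$$p_i(u)=\arg\min_v\ E_v/\rho_i(u,v),$$
and put $A_i=p_i(A_{i-1})$.

The parent has law $\rho_i(u,\cdot)$, and the minimum is itself a rate-one exponential. If that minimum is at most $2$, then the parent lies in $\{v:E_v\le2g_i(v)\}$. By (4), this set has expected size at most $4n\epsilon_i$. Hence $\mathbb E|A_i|\le4n\epsilon_i+e^{-2}\mathbb E|A_{i-1}|$, and induction gives
$$\mathbb E|A_i|\le2^{-i}\alpha n.\tag{6}$$
We regard $A_0,\dots,A_I$ as disjoint layers of a forest. Its law does not depend on any coupling with $\mathcal Y$.

*Step 3: transporting a coupling along a branch.* Fix a Markovian coupling and write
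$$\kappa_{(x,s)}=\mathrm{law}(Y_{k-s}\mid X_{k-s}=x),$$
viewed as a row vector. We claim that for $u=(z,s)$ and $v=(x,t)\in\operatorname{supp}\rho_i(u,\cdot)$, there are stochastic matrices $L_{i,v,u}$ on $\mathbf Y$ such that
$$\kappa_u=\sum_v\rho_i(u,v)\,\kappa_vL_{i,v,u},\qquad\rho_i(u,v)\,L_{i,v,u}\le\Delta M^{t-s}\ \text{ entrywise}.\tag{7}$$

Let $\Pi_s(x,y;x',y')$ be the coupling's transition kernel from height $s+1$ to height $s$. When $P(x,x')>0$, the matrix
$$L^s_{xx'}(y,y')=\Pi_s(x,y;x',y')/P(x,x')$$
is stochastic. The coupling condition and the reversibility of $P$ give
$$\sum_{x'}P(x,x')L^s_{xx'}=M,\qquad\kappa_{(x',s)}=\sum_xP(x',x)\,\kappa_{(x,s+1)}L^s_{xx'}.\tag{8}$$

For a path $w=(w_0,\dots,w_j)$, put $P(w)=\prod_{l=1}^jP(w_{l-1},w_l)$ and
$$L_w=L^{s+j-1}_{w_jw_{j-1}}\cdots L^s_{w_1w_0}.$$
Define $\rho_i(u,v)L_{i,v,u}$ as the sum of $P(w)L_w$ over the paths from $u$ that stop at $v$. Then $L_{i,v,u}$ is stochastic. By the second identity in (8), the vectors $\kappa_{(W_j,s+j)}L_{(W_0,\dots,W_j)}$ form a martingale. Stopping it at the bounded time $\tau$ proves the identity in (7).

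For a path $w$ from $z$ to $x$ with reversal $\overleftarrow w$, we have
$$P(w)=\frac{\mu(x)}{\mu(z)}P(\overleftarrow w)\le\Delta P(\overleftarrow w).$$
By the first identity in (8), the sum of $P(\overleftarrow w)L_w$ over *all* paths $w$ of length $t-s$ ending at $x$ is $M^{t-s}$. This proves the inequality in (7).

*Step 4: the measures $Q$ and $R$.* Sample the forest. Assign a state of $\mathbf Y$ to each of its vertices, from the roots downward, using independent randomness at each vertex. We do this in two ways.

| | Root $v=(x,t)\in A_I$ | Vertex $u\in A_{i-1}$ of height $s$, whose parent $v$ has height $t$ and state $y$ |
|---|---|---|
| $\widehat Q$ | $\kappa_v$ | $L_{i,v,u}(y,\cdot)$ |
| $\widehat R$ | $\nu M^{k-t}$ | $M^{t-s}(y,\cdot)$ |

Both $\widehat Q$ and $\widehat R$ are joint laws of the forest and its states. Let $Q$ and $R$ be their marginals on the states at $A_0$. The measure $R$ does not depend on the coupling.

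The ancestors $u_0,u_1,\dots,u_I$ of a fixed leaf $u_0$ form a Markov chain with kernels $\rho_1,\dots,\rho_I$. Given the forest, the state at $u_0$ has $\widehat Q$-law
$$\kappa_{u_I}L_{I,u_I,u_{I-1}}\cdots L_{1,u_1,u_0}.$$
Averaging successively over $u_I,\dots,u_1$ with (7) gives $\kappa_{u_0}$. This is assertion 1.

*Step 5: relative entropy.* At a root, $\kappa_{(x,t)}\le\nu M^{k-t}/\mu(x)\le n^2\,\nu M^{k-t}$. Together with (7), this yields
$$\frac{d\widehat Q}{d\widehat R}\le n^{2|A_I|}\prod_{i=1}^I\prod_{u\in A_{i-1}}\frac{\Delta}{\rho_i(u,p_i(u))}.$$
Given $A_{i-1}$, the expectation of $-\log\rho_i(u,p_i(u))$ is the entropy of $\rho_i(u,\cdot)$. By (5), this is at most $\log(Dt_i/\theta_i)$. Data processing and (6) now give
$$\mathrm{KL}(Q\|R)\le2^{1-I}\alpha n\log n+\alpha n\sum_{i=1}^I2^{1-i}\log\frac{D^2t_i^2}{\epsilon_i}.$$
The first term is at most $2\alpha n$. The logarithm in the sum is $O(i+\log(D/\alpha))$. This proves assertion 2.

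It remains to treat the case $D^4/\epsilon_I^2>n^2$. Then $n<16D^2\alpha^{-1}\log n$, so $\log n=O(\log(D/\alpha))$. Use the same construction with no stages, so that every leaf is a root. Its relative entropy is at most $2\alpha n\log n$, which suffices. ∎

**Proof of Theorem 3.1.** Take $R$ from Theorem 3.2 with $S=\mathbf X$ and $\alpha=1$. Let $\sigma$ belong to the given set, and let $Q$ correspond to an optimal coupling for $\sigma$. Then $\mathbb E_Q\,d_1(\sigma,\ell\circ\phi)\le\epsilon$. So the event
$$B_\sigma=\{\phi:\ d_1(\sigma,\ell\circ\phi)\le2\epsilon\}$$
has $Q(B_\sigma)\ge1/2$, and in particular $R(B_\sigma)>0$. Applying (3) to $f=\log(1/R(B_\sigma))\mathbf 1_{B_\sigma}$ gives
$$\tfrac12\log\frac1{R(B_\sigma)}\le Kn\log D+\log2.$$
Thus $R(B_\sigma)\ge D^{-2Kn}/4$.

Labelings more than $4\epsilon$ apart have disjoint events $B_\sigma$. A maximal family of such labelings therefore has at most $4D^{2Kn}$ members. The balls of radius $4\epsilon$ around them cover the set. ∎

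**Proof of Proposition 3.3.** Two labelings in one covering ball are at $d_1$-distance at most $1/4$.

For part 1, attach $\Delta-2$ leaves to each node of a path. Permuting sibling leaves produces $((\Delta-2)!)^{n/(\Delta-1)}=\Delta^{(1-o(1))n}$ labelings at WL distance zero from $\tau$, where $o(1)$ refers to $\Delta\to\infty$. Each leaf has mass at least $1/(2n)$. Hence two of these labelings in one ball differ on at most $n/2$ leaves, and a ball contains at most $2^n\Delta^{n/2}$ of them.

For part 2, cut the cycle into $m$ blocks of length $b$ and permute the blocks. Start the two walks at nodes with the same label, and give them identical increments. Their labels agree at time $t$ unless the displacement takes them out of their starting blocks. The initial position within the block is uniform, and the mean absolute displacement is at most $\sqrt t$. So this happens with probability at most $\sqrt t/b$.

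All $m!$ labelings are therefore within $1/32$ of $\tau$; in the discounted case, use Jensen's inequality. A ball contains at most $2^mm^{m/4}$ of them. ∎

### A.3 Proofs for Section 4

Theorem 3.2 charges $O(\log(D/\alpha))$ per node of a set of density $\alpha$. We first find a set whose neighborhoods carry much more information than this. Write $B(x,r)$ for a ball in $G$.

**Lemma A.2.** *For all $a,D,\eta$ there are $r,n_0$ and $\gamma,\alpha_0>0$ with the following property. In the setting of Theorem 4.1 with $n\ge n_0$, there are $r'\in\{r,2r\}$ and a set $S$ of density $\alpha=|S|/n\ge\alpha_0$ such that the balls $B(x,r')$, $x\in S$, are disjoint and*
$$\mathbb P\big(C^{(r')}_\sigma(x,y)\le\gamma\big)\le(\alpha/D)^a\qquad(x\in S,\ y\in\mathbf Y).$$

*Proof.* Choose $r$ even and large in terms of $a,D,\eta$. Then choose $\gamma$ small and $n_0$ large. Since couplings have fixed marginals,
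$$C^{(j)}_\sigma(x,y)\ge|P^j\sigma(x)-M^j\ell(y)|.\tag{9}$$
Call $x$ *thin* if $|B(x,2r)|\le e^{r^{3/4}}$.

*Case 1: at least half of the nodes are thin.* Take $r'=r$. Greedily choose thin nodes at pairwise distance greater than $2r$. This gives $\alpha\ge\frac12e^{-r^{3/4}}$. Fix $x\in S$, and put $w=P^r(x,\cdot)$ and $\beta=(1-D^{-2})^{r/2}$. We show that $w$ takes values at many different scales.

A $P^2$-walk holds at each step with probability at least $D^{-2}$. In $r/2$ steps, either it never holds or some holding step can be deleted. Hence
$$w(z)\le\tfrac r2P^{r-2}(x,z)+\beta.$$
If $w(z)\ge2\beta$ and a walk of two edges joins $z$ to $z'$, it follows that
$$w(z')\ge w(z)/(rD^2)\ge w(z)/r^2.$$

Now $\max w\ge e^{-r^{3/4}}$. For large $n$, a walk with an even number of edges leads from a maximizer of $w$ to a node outside $B(x,r)$, where $w=0$. Following it two edges at a time, we find a value of $w$ in every interval $(v/r^2,v]$ with $2\beta\le v\le e^{-r^{3/4}}$.

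Apply this with $v=e^{-r^{3/4}}r^{-3(i-1)}$ for $1\le i\le m:=\lceil r^{7/8}\rceil$. These numbers exceed $2\beta$ when $r$ is large. We obtain nodes $z_1,\dots,z_m$ with
$$w(z_{i+1})\le w(z_i)/r,\qquad w(z_m)\ge2\beta/r^2.$$

Take $\gamma\le2\beta/r^3$ and condition on the labels of all other nodes. Suppose $|P^r\sigma(x)-M^r\ell(y)|\le\gamma$. Then each $\sigma_{z_i}$ lies within
$$\frac{\gamma+\sum_{l>i}w(z_l)}{w(z_i)}\le\frac1{r-1}\le\eta$$
of a number determined by $\sigma_{z_1},\dots,\sigma_{z_{i-1}}$. By (9), the probability in the lemma is at most $(1-\eta)^m\le e^{-\eta r^{7/8}}$. This is at most $(\alpha/D)^a$ for large $r$.

*Case 2: at least half of the nodes are not thin.* Take $r'=2r$. Greedily choose such nodes at pairwise distance greater than $4r$. This gives $\alpha\ge\frac12D^{-4r}$.

Fix $x\in S$ and let $N_j$ count the nodes at distance $j$ from $x$. Some $j\le2r$ has $N_j\ge e^{r^{3/4}}/(2r+1)$, and always $N_{j-1}\ge N_j/\Delta$. For large $r$ there is therefore a set $J$ of at least $\sqrt r$ positive even integers $j\le2r$ with $N_j\ge e^{r^{2/3}}$.

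Put $\lambda=\eta D^{-2r}$. The sum $P^j\sigma(x)$ involves only labels in $B(x,j)$, and those at distance exactly $j$ have coefficients at least $D^{-2r}$. Expose the labels in order of distance from $x$, and apply Kolmogorov–Rogozin at each $j\in J$. For any numbers $b_j$, this gives
$$\mathbb P\big(|P^j\sigma(x)-b_j|\le\lambda\ \text{ for all }j\in J\big)\le e^{-r^{7/6}/3}.\tag{10}$$

Take $\gamma\le\lambda D^{-2r}/(2r)$, and fix $\sigma$ with $C^{(2r)}_\sigma(x,y)\le\gamma$. An optimal coupling started at $(x,y)$ satisfies $\mathbb E\,C^{(j)}_\sigma(X_{2r-j},Y_{2r-j})\le\gamma$ for each $j\le 2r$. By Markov's inequality, these costs are at most $\lambda$ for all $j\in J$, except with probability $\frac12D^{-2r}$. Moreover, $X_t=x$ at all even times $t\le2r$ with probability at least $D^{-2r}$. By (9), the event
$$|P^j\sigma(x)-M^j\ell(Y_{2r-j})|\le\lambda\quad\text{for all }j\in J$$
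has probability at least $\frac12D^{-2r}$.

This event involves only $\sigma$ and the path of $Y$, whose law does not depend on $\sigma$. By Fubini's theorem and (10), its probability averaged over $\sigma$ is at most $e^{-r^{7/6}/3}$. The probability in the lemma is therefore at most $2D^{2r}e^{-r^{7/6}/3}$. This is at most $(\alpha/D)^a$ for large $r$. ∎

**Proof of Theorem 4.1.** Apply Lemma A.2 with $a=2K+4$. For large $K_1$, Theorem 3.2 applies to $S$ at depth $k-r'$ and gives a measure $R$ that does not depend on $\sigma$. Put
$$N(\sigma,\phi)=\#\{x\in S:\ C^{(r')}_\sigma(x,\phi(x))\le\gamma\},\qquad\lambda=a\log(D/\alpha).$$
For fixed $\phi$, the counted events depend on labels in disjoint balls, so they are independent. Each has probability at most $e^{-\lambda}$. Hence
$$\mathbb E_\sigma\mathbb E_R\,e^{\lambda N}\le2^{|S|}.\tag{11}$$

Let $c=\min\{\gamma\alpha_0/(2\Delta),\ \alpha_0\log2\}$, and suppose $d^{(k)}_{\rm WL}(\mathcal X_\sigma,\mathcal Y)\le c$. By (1), some coupling has $\mathbb E\,C^{(r')}_\sigma(X_{k-r'},Y_{k-r'})\le c$. Since $\mu(x)\ge1/(\Delta n)$, the corresponding measure $Q$ satisfies
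$$\mathbb E_Q(|S|-N)\le\Delta nc/\gamma\le|S|/2.$$
By (3),
$$\log\mathbb E_R\,e^{\lambda N}\ge(a/2-K)\,|S|\log(D/\alpha)\ge|S|\log4.$$
By (11) and Markov's inequality, this has probability at most $2^{-|S|}\le e^{-cn}$. ∎

**Proof of Corollary 4.2.** A chain with at most $m\le n$ nonzero transitions has at most $m$ states. Clipping its labels to $[0,1]$ does not increase the distance. Round its labels, initial law and transition rows to multiples of $n^{-2}$, without enlarging any support. Each probability vector moves by at most $1/n$ in total variation.

For costs in $[0,1]$, optimal transport is $1$-Lipschitz in each marginal for total variation, and in the cost for the supremum norm. The recursion for $C^{(j)}$ then shows that the distance changes by at most $(k+2)/n\le c/2$.

There are $n^{O(m)}$ rounded chains. Apply Theorem 4.1 to each and take a union bound, with $m$ a sufficiently small multiple of $n/\log n$. ∎

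**Proof of Theorem 4.3.** Put $\bar C=\mathbb E\,C^{(r)}_\sigma$. For the first inequality, use (1) and evaluate $C^{(r)}_\sigma$ on a coupling that is optimal for $\bar C$. For the second, we combine Theorem 3.2 with an information bound on selection bias, in the manner of Russo and Zou (2016).

Partition $\mathbf X$ uniformly at random into $m$ classes whose sizes differ by at most one. Two distinct nodes share a class with probability at most $1/m$. Thus $\sum_SP^r(z,S)^2$, summed over the classes, has mean at most $h(r)+1/m$ for each $z$. We can therefore fix a partition for which the numbers $v_S=\sum_z\mu(z)^2P^r(z,S)^2$ satisfy
$$\sum_Sv_S\le\mu_*\big(h(r)+1/m\big).$$
Apply Theorem 3.2 to each class with $\alpha=2/m$. This gives measures $R_S$ and the entropy bound $\Gamma=2K(n/m)\log(Dm)$. Define
$$F_S(\sigma,\phi)=\sum_{x\in S}\mu(x)\,\big(\bar C-C^{(r)}_\sigma\big)(x,\phi(x)).$$

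For fixed $\phi$, this has mean zero. Changing $\sigma_z$ changes $C^{(r)}_\sigma(x,y)$ by at most $P^r(x,z)$. By reversibility, it changes $F_S$ by at most $\mu(z)P^r(z,S)$. Hence $\mathbb E_\sigma e^{\lambda F_S}\le e^{\lambda^2v_S/8}$.

For each $\sigma$, evaluate $\bar C$ on a coupling that is optimal for $C^{(r)}_\sigma$ at depth $k$, and apply (3) in each class. For any $\lambda_S>0$, this gives
$$d^{(k)}_{\rm WL}(\mathcal X,\mathcal Y;\bar C)-d^{(k+r)}_{\rm WL}(\mathcal X_\sigma,\mathcal Y)\le\sum_S\frac{\Gamma+\log\mathbb E_{R_S}e^{\lambda_SF_S}}{\lambda_S}.$$
Take expectations, use Jensen's inequality, and choose $\lambda_S=\sqrt{8\Gamma/v_S}$. The right side has expectation at most
$$\sum_S\sqrt{\Gamma v_S/2}\le\Big(\frac{m\Gamma}2\sum_Sv_S\Big)^{1/2},$$
which gives the stated bound. ∎

**Proof of Corollary 4.4.** Condition on the labels of the second graph. Apply Theorem 4.3 with $r=1$ and $m=\Delta$, noting that $n\mu_*=1$ and $h(1)=1/\Delta$.

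Here $C^{(1)}_\sigma(x,y)$ is the Wasserstein distance between the empirical label measures on the neighbors of $x$ and of $y$. Its mean over $\sigma$ does not depend on $x$, so all couplings give the same value for the cost $\bar C$. Averaged over the second labeling, that value is $\mathbb E\,d_{\rm W}(\hat\Lambda,\hat\Lambda')$. Finally, let $k\to\infty$ and use monotone convergence. ∎

### A.4 Proofs for Section 5

**Proof of Theorem 5.1.** *Part 1.* The lower bound follows from Theorem 4.1, after conditioning on one labeling.

For the upper bounds, put $b=\lfloor\frac18\log_2n\rfloor$ and consider the word of length $2b+1$ centered at each node. There are at most $2n^{1/4}$ possible words. The empirical frequency of a word has mean $p=2^{-2b-1}$ and variance at most $(4b+1)p/n$. Hence, for both labelings, the expected total variation distance between the empirical word distribution and the uniform one tends to zero.

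We can therefore couple the starting nodes so that their words agree with probability $1-o(1)$, on average over the labels. Then use identical increments. By Chebyshev's inequality, the expected cost at time $t$ is at most $o(1)+t/b^2$. Taking $t=k$, or averaging over a geometric time, proves both claims.

*Part 2.* Give $\mathbb Z_3\times(\mathbb R/\mathbb Z)$ the metric $\frac12\mathbf 1_{a\ne a'}+\|s-s'\|$, where $\|\cdot\|$ is the distance to the nearest integer. Label the cycle $\mathbb Z_n$ by
$$\sigma_x=(x\bmod3,\ x/n),\qquad\tau_y=(y\bmod3,\ -y/n).$$

For the WL distance, keep $Y_t=-X_t$ until $j$ steps remain. From then on, move independently while $X_t\not\equiv Y_t\pmod3$, and use identical increments otherwise. Each independent step produces congruence with probability at least $(1-q)^2/4$. The expected final cost is at most
$$\big(1-(1-q)^2/4\big)^j+2j/n.$$
Choosing $j$ of order $\log n$ and using monotonicity in $k$ gives $d^{(\infty)}_{\rm WL}=O(\log n/n)$.

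Now take a stationary Markovian coupling with cost $\epsilon$. Let $\xi,\xi'\in\{0,\pm1\}$ be its first increments, and put $\zeta=\xi+\xi'$ and $Z=(X_0+Y_0)/n$. Congruence modulo $3$ at times $0$ and $1$ forces $\xi=\xi'$, so $\mathbb P(\xi\ne\xi')\le4\epsilon$. Also $\mathbb E\|Z\|\le\epsilon$. Therefore
$$\mathbb E[\zeta^2\cos2\pi Z]\ge4(1-q-4\epsilon)-8\pi\epsilon.$$
On the other hand, $\mathbb E[\zeta\mid X_0,Y_0]=0$. Stationarity and Taylor's formula give
$$0=\mathbb E\big[\cos2\pi(Z+\zeta/n)-\cos2\pi Z\big]=-\frac{2\pi^2}{n^2}\,\mathbb E[\zeta^2\cos2\pi Z]+O(n^{-3}).$$
Thus $\epsilon\ge(1-q)/(4+2\pi)-O(1/n)$, which exceeds $(1-q)/11$ for large $n$.

*Part 3.* Under any Markovian coupling, both walks stay put at each step with conditional probability at least $2q-1$. For a coupling that is optimal at depth $k$, this gives $\mathbb E\,C(X_t,Y_t)\le(2q-1)^{-k}d^{(k)}_{\rm WL}$ for all $t<k$. The times $t\ge k$ have total discount weight $(1-\delta)^k$. Summing over $t$ and using (2) proves the claim. ∎
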